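# Large Deviations of Networks of Neurons with Long-Range Sparse Random Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particles on $\mathbb Z^d$ that are driven by independent Brownian motions and interact, through a bounded unscaled term, along independent random connections. We prove that the process-level empirical measure of the network in a box satisfies an annealed Large Deviation Principle whenever the connection probabilities are summable and less than one. No condition is placed on the lengths of the connections. The rate function is a relaxation of an explicit action: the specific entropy of the graph plus the energy of a control. The two agree at every law with square-integrable in-degree. For directed connections with power-law probabilities and smooth synapses of product form, they agree everywhere, provided the internal dynamics is Lipschitz or of FitzHugh–Nagumo type. For symmetric connections this fails. We give a network of oscillators with laws of arbitrarily small action and infinite rate, whose degrees have all moments of order below two.

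## 1 Introduction

This paper concerns the large deviations of particles on a lattice that interact along sparse random connections of unbounded length. The motivating example is a sheet of neurons, in which a synapse between distant cells is rare but as strong as any other.

In a mean-field model,
$$dX^j_t=\Big[\mathfrak b(X^j_t)+\frac1N\sum_{l=1}^N\Lambda(X^j_t,X^l_t)\Big]dt+dW^j_t,$$
each particle feels an average, and the Large Deviation Principle (LDP) is classical [2, 5]. It persists on random graphs of diverging degree [4, 17]. For bounded mean degree there are laws of large numbers [13, 18], and LDPs for locally tree-like graphs with independent marks [1, 3]. Baldasso, Oliveira, Pereira and Reis [1] deduce an LDP for gradient diffusions on sparse Erdős–Rényi graphs.

The closest work is that of MacLaurin [16], which builds on [9]. He considers unscaled interactions on a sparse lattice network, and transfers an assumed process-level LDP for the noise and connections to the solution. This allows correlated inputs, but it needs the solution map to be nearly continuous. For independent connections, his hypothesis forces the probability $p_k$ of a connection with displacement $k$ to decay at least as fast as $\exp(-e^{c|k|^d})$.

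The obstacle to going further is the presence of hubs. If $p_k$ decays like a power, graph laws of finite entropy can have degrees of infinite variance. A particle with $D$ inputs can amplify errors at rate $D$, and replacing its inputs by a shift of the noise costs order $D^2$. So the entropy of the graph controls neither a Gronwall estimate nor a Girsanov estimate.

For Brownian noise, independent connections and bounded interactions, we prove the following.

- The LDP in a box holds for every summable $(p_k)$ with $p_k<1$ (Theorem 1). Summability cannot be dropped: without it, a constant interaction already destroys tightness.
- The rate function is the relaxation of an explicit action, and equals it when the in-degree has a second moment (Theorem 2).
- For directed power-law connections and the dynamics of Assumption 3, the rate function is the action at every law (Theorem 3).
- For symmetric power-law connections it need not be, and the second moment is the exact threshold among power moments (Theorem 4).

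Theorem 1 uses the tiling method of Lanford [14]. Theorem 2 uses Föllmer's entropy formula [11] and weak limits of controls, as in [2]. For a fixed finite-range network, the action is the free energy studied in [6, 8].

The main work is in Theorems 3 and 4. For Theorem 3 we show that data of arbitrarily small entropy determine the inputs of all hubs, up to a square-integrable error. These inputs can then be supplied by a few particles, each shared among many distant parts of the network. The first step is inspired by the determining nodes of Foias and Temam [10], and we use Yor's bound [19] for the cost of conditioning on the data. Sharing fails for symmetric connections, because the receivers act back on the supplier. Theorem 4 exploits this through a hierarchy of gears that draws energy from infinite degree. Heydecker [12] found a comparable failure of a predicted rate function for Kac's process.

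Section 2 states the model and results, and Section 3 gives an example. Sections 4–7 contain the proofs.

*Notation:* On $\mathbb Z^d$, $|k|$ is the maximum norm and $V_n=\{|k|\le n\}$. Let $\mathcal T$ be the space of continuous paths $[0,T]\to\mathbb R^m$ starting at $0$. We write $\|x\|_t=\sup_{s\le t}|x_s|$, $|x|_2$ for the $L^2([0,T])$ norm, and $\|x\|_*$ for the $\frac13$-Hölder norm.

A configuration is a family $(X^j,J^{j,k})_{j,k\in\mathbb Z^d}$ with $X^j\in\mathcal T$ and $J^{j,k}\in\{0,1\}$. Configurations carry the product topology and the shifts $S^j$. The shift-invariant laws, with the weak topology, form $\mathcal P_S$. A *test function* is a bounded continuous function of finitely many coordinates.

The *inputs* of $j$ are $\mathcal N_j=\{j+k:J^{j,k}=1\}$, and $\deg_j=|\mathcal N_j|+\#\{i:j\in\mathcal N_i\}$. If a field $w\ge0$ is jointly stationary with $J$, shifting each term to the origin gives
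$$\mathbb E\sum_{j\in\mathcal N_0}w_j\le\mathbb E[\deg_0w_0].\tag{1}$$
Relative entropy is $\mathcal R(\cdot\|\cdot)$ and Shannon entropy is $H$. The positive constants $c,C$ may change from line to line.

## 2 Outline of Model and Preliminary Definitions

### 2.1 Outline of Model and Main Results

Let $W^j$ be independent standard Brownian motions, independent of $J$. For $j\in V_n$, the particles solve
$$X^j_t=\int_0^t\Big(\mathfrak b_s(X^j)+\sum_{l\in\mathcal N_j}\Lambda_s(X^j,X^l)\Big)ds+W^j_t.\tag{2}$$

In the *box model*, $J^{j,k}$ is Bernoulli($p_k$) if $j+k\in V_n$, and zero otherwise. In the *torus model*, it is Bernoulli($p_k$) if $k\in V_n$, and zero otherwise, and $j+k$ is read modulo $V_n$. The connections are either *directed*, meaning all independent, or *symmetric*, meaning $p_k=p_{-k}$ and independent subject to $J^{j,k}=J^{j+k,-k}$.

Let $P_n$ and $P_n^{\rm per}$ be the joint laws of $(X,J)$ in the box and on the torus. Extend $(X,J)$ periodically in $j$ and put
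$$\hat\mu^n=\frac1{|V_n|}\sum_{j\in V_n}\delta_{S^j(X,J)}\in\mathcal P_S.$$
For a law $Q$ of the finite network, write $\bar Q=\mathbb E^Q\hat\mu^n$. Define
$$I(\mu)=\inf\Big\{\liminf_{r\to\infty}\frac{\mathcal R(Q_r\|P_{n_r})}{|V_{n_r}|}:\ n_r\to\infty,\ \bar Q_r\to\mu\Big\}.\tag{3}$$
All LDPs below have speed $|V_n|$. The assumptions are listed in Section 2.2.

**Theorem 1.** *Under Assumptions 1 and 2, the laws of $\hat\mu^n$ in the box model satisfy an LDP with the convex good rate function $I$. The same holds on the torus if $c|k|^{-s}\le p_k\le C|k|^{-s}$ for some $s>d$ and all $k\ne0$.*

We next describe $I$ intrinsically. Let $\mathcal R_n(\mu)$ be the relative entropy of the law under $\mu$ of the connections inside $V_n$, with respect to their law under $P_n$. Put $h(\mu)=\sup_n\mathcal R_n(\mu)/|V_n|$.

A *controlled network* is a stationary family $(X,J,\beta,u)$ on $\mathbb Z^d$ with two properties:

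- $\mathcal N_0$ is finite, and (2) holds for all $j$ with $W^j=\beta^j+\int_0^\cdot u^j_s\,ds$;
- the $\beta^j$ are independent Brownian motions in the filtration $\mathcal F_t=\sigma(J,X_s,\beta_s:s\le t)$.

The *action* is
$$\mathcal A(\mu)=h(\mu)+\inf\tfrac12\mathbb E|u^0|_2^2,$$
where the infimum is over controlled networks in which $(X,J)$ has law $\mu$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *$\mathcal A(\mu)\le I(\mu)$, with equality if $\mathbb E^\mu|\mathcal N_0|^2<\infty$.*
2. *$I(\mu)$ is the infimum of $\liminf_r\mathcal A(\mu_r)$ over sequences $\mu_r\to\mu$ in which each $\mu_r$ has connections of bounded length.*
3. *If $\sum_kp_ke^{\delta|k|^d}<\infty$ for some $\delta>0$, then $I=\mathcal A$.*
4. *Whenever $I=\mathcal A$, the same LDP holds on the torus.*

**Theorem 3.** *Let Assumptions 1–3 hold and let the connections be directed. Suppose that, for some $s,\delta>0$,*
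$$p_k\ge c|k|^{-s}\quad(k\neq0),\qquad\sum_kp_k|k|^\delta<\infty.\tag{4}$$
*Then $\hat\mu^n$ satisfies an LDP with good rate function $\mathcal A$, both in the box and on the torus.*

**Theorem 4.** *Let Assumption 1 hold and let the connections be symmetric. Suppose $p_k\ge\exp(-C|k|^\gamma)$ for $k\ne0$, with $0<\gamma<d/3$. Take $m=2$ and $\mathfrak b=0$. There is an interaction $\Lambda_t(x,y)$, a trigonometric polynomial in $(x_t,y_t)$, with the following properties.*

1. *$\mathbb E^\mu|X^0_T|^2\le C(1+I(\mu))$ for all $\mu$.*
2. *For every $\epsilon>0$ there is $\mu$ with $\mathcal A(\mu)<\epsilon$, with $\mathbb E^\mu|\mathcal N_0|^r<\infty$ for all $0<r<2$, and with $\mathbb E^\mu|X^0_T|^2=\infty$. In particular $I(\mu)=\infty$.*

This interaction satisfies Assumption 3. For any summable power law, the same equations therefore have $I=\mathcal A$ with directed connections and $I\ne\mathcal A$ with symmetric ones. The discrepancy remains if one observes only the trajectories.

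**Corollary 5.** *Let Assumptions 1 and 2 hold, and suppose $|\Lambda_t(x,y)-\Lambda_t(x',y')|\le C(\|x-x'\|_t+\|y-y'\|_t)$. Then $\mathcal A$ has a unique zero $\mu_*$. In the box and on the torus, the probability that $\hat\mu^n$ lies outside a given neighbourhood of $\mu_*$ is exponentially small in $|V_n|$.*

We do not decide whether $I=\mathcal A$ in the remaining cases, such as exponential decay with $d\ge2$. Nor do we obtain the full torus LDP for every summable $(p_k)$.

### 2.2 Assumptions

**Assumption 1.** $p_0=0$, $0\le p_k<1$ and $\sum_kp_k<\infty$.

**Assumption 2.** $\mathfrak b$ and $\Lambda$ are jointly continuous and non-anticipating, $\Lambda$ is bounded, and
$$|\mathfrak b_t(x)|\le C(1+\|x\|_t)^C,\qquad(x_t-y_t)\cdot(\mathfrak b_t(x)-\mathfrak b_t(y))\le C|x_t-y_t|\,\|x-y\|_t.$$

For $w\in\mathcal T$, the equation $x=\int_0^\cdot\mathfrak b_s(x)ds+w$ then has a unique solution $\Gamma(w)$. Indeed, Gronwall's inequality gives uniqueness and the bound $\|x\|_T\le C(1+\|w\|_T)^C$, and Schaefer's fixed point theorem gives existence. The map $\Gamma$ is a homeomorphism of $\mathcal T$, non-anticipating in both directions. By Girsanov's theorem, (2) has a weak solution, unique in law, on each finite graph. We write $P_\circ$ for the law of an isolated particle.

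The last assumption is used only for Theorem 3. Put $\varrho(x,x')=\big|\,|x-x'|\wedge1\big|_2$.

**Assumption 3.** Either $\mathfrak b_t(x)$ is a Lipschitz function of $x_t$, or it is the FitzHugh–Nagumo drift (5). Moreover
$$\Lambda_t(x,y)=G_t(x,y)F(x_t)g(y_t).$$
Here $g:\mathbb R^m\to\mathbb R^{m'}$ is $C^2$ and bounded, with bounded first and second derivatives. The $m\times m'$ matrix $F$ is bounded and Lipschitz. The weight $G$ is real, bounded, non-anticipating and uniformly Lipschitz in $t$, and
$$|G_t(x,y)-G_t(x',y')|\le C\big(\varrho(x,x')+\varrho(y,y')\big).$$

## 3 An Example Application: FitzHugh–Nagumo Neurons with Learning and Power-Law Connectivity

We take the equations of [16, Section 3], with Brownian noise. Solving for the recovery variable gives $m=1$ and
$$\mathfrak b_t(x)=x_t-\tfrac13x_t^3-\int_0^te^{-\mathfrak c(t-s)}(x_s+\mathfrak a)\,ds,\tag{5}$$
with $\mathfrak a,\mathfrak c>0$. This drift satisfies Assumption 2.

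The synapse is $\Lambda_t(x,y)=G_t\,g(x_t)g(y_t)$. Its weight starts at a fixed value in $[0,\bar J]$ and follows the Hebbian rule
$$\dot G_t=J^{\rm corr}(\bar J-G_t)\mathfrak v(x_t)\mathfrak v(y_t)-J^{\rm dec}G_t.$$
The constants are non-negative, and $\mathfrak v$ is positive, bounded and Lipschitz. The weight stays in $[0,\bar J]$, and Gronwall's inequality gives the condition on $G$ in Assumption 3.

In [16] this example has connections of bounded length. If $g$ is bounded and Lipschitz, Theorems 1 and 2 and Corollary 5 apply to every $(p_k)$ satisfying Assumption 1. If also $g\in C_b^2$ and the connections are directed with $p_k\asymp|k|^{-s}$, $s>d$, then Theorem 3 identifies the rate function as $\mathcal A$.

## 4 Proofs of Theorems 1 and 2

We use three standard facts. See [11, 15] for the first two.

**(F1)** Let $W$ be a finite-dimensional Brownian motion on a filtered space under $P$, and let $\mathcal R(Q\|P)<\infty$. Then $W=\beta+\int u$, where $\beta$ is a $Q$-Brownian motion and $\frac12\mathbb E^Q|u|_2^2\le\mathcal R(Q\|P)$.

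**(F2)** If $\beta$ is a Brownian motion and $u$ is progressive, the law of $\beta+\int u$ has relative entropy at most $\frac12\mathbb E|u|_2^2$ with respect to Wiener measure.

**(F3)** Relative entropy with respect to a product measure is superadditive over disjoint groups of coordinates.

Fact (F2) extends as follows. Let $P$ be the law of a finite system $X^j=\Gamma(B^j)$, where $B=W+\int a(X)$ and $a$ is bounded and non-anticipating. If $X$ solves this system with $\beta+\int u$ in place of $W$, then
$$\mathcal R(\mathrm{Law}(X)\|P)\le\tfrac12\mathbb E|a+u|_2^2-\mathbb E\Big[\int a\cdot dB-\tfrac12|a|_2^2\Big]=\tfrac12\mathbb E|u|_2^2.\tag{6}$$

The inequality $\mathbb E^Q\Phi\le\mathcal R(Q\|P)+\log\mathbb E^Pe^\Phi$ gives, for $\phi\ge0$,
$$\mathbb E^{\bar Q}\sum_{j\in\mathcal N_0}\phi(|j|)\le\frac{\mathcal R(Q\|P_n)}{|V_n|}+\sum_kp_k\big(e^{2\phi(|k|)}-1\big).\tag{7}$$
The same holds on the torus. Applying the inequality to the graph alone and letting $n\to\infty$, we obtain (7) for $\mu\in\mathcal P_S$, with $h(\mu)$ as the first term on the right. Taking $\phi=\lambda\mathbf 1_{(R,\infty)}$ with $\lambda$ large shows that any sequence $Q_n$ with entropy $O(|V_n|)$ satisfies
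$$\lim_{R\to\infty}\sup_n\sum_{|k|>R}\bar Q_n(J^{0,k}=1)=0.\tag{8}$$

**Proof of Theorem 1.** A diagonal argument shows that $I$ is lower semicontinuous.

*Exponential tightness.* We have $\|\Gamma^{-1}X^j\|_*\le C(|\mathcal N_j|+\|W^j\|_*)$ and
$$\mathbb E\exp\sum_{j\in V_n}\big(|\mathcal N_j|+\|W^j\|_*\big)\le e^{C|V_n|}.$$
So, outside an event of probability $e^{(C-a)|V_n|}$, $\hat\mu^n$ lies in the compact set $\{\mu:\mathbb E^\mu\|\Gamma^{-1}X^0\|_*\le Ca\}$.

*Upper bound.* Let $B$ be a closed ball about $\mu$ in the bounded Lipschitz metric. The law $Q=P_n(\cdot\mid\hat\mu^n\in B)$ has entropy $-\log P_n(\hat\mu^n\in B)$, and $\bar Q\in B$ because $B$ is convex. By (3),
$$\lim_{B\downarrow\{\mu\}}\limsup_n|V_n|^{-1}\log P_n(\hat\mu^n\in B)\le-I(\mu).$$
With exponential tightness, this gives the upper bound for closed sets.

*Lower bound.* Let $\mathcal R(Q\|P_L)<\infty$. Tile $\mathbb Z^d$ by translates of $V_L$, put independent copies of $Q$ on the tiles, and allow no connections between tiles. A uniform shift gives a law $\nu_Q\in\mathcal P_S$. For a test function $f$, we have $\nu_Q(f)-\bar Q(f)=O(1/L)$, uniformly in $Q$.

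Define $Q_n$ in the same way on the tiles contained in $V_n$, with the remaining particles isolated and of law $P_\circ$. The only additional entropy is that of the absent connections, each of which costs $-\log(1-p_k)\le Cp_k$. Thus
$$\limsup_n\frac{\mathcal R(Q_n\|P_n)}{|V_n|}\le\frac{\mathcal R(Q\|P_L)}{|V_L|}+C\sum_k\Big(1\wedge\frac{|k|}L\Big)p_k.\tag{9}$$
The last term tends to zero as $L\to\infty$.

By the law of large numbers, $\hat\mu^n\to\nu_Q$ in $Q_n$-probability. Hence $I(\nu_Q)$ is at most the right side of (9). By the usual change of measure inequality, so is $-\liminf_n|V_n|^{-1}\log P_n(\hat\mu^n\in O)$ for any open $O\ni\nu_Q$. Applying this to a sequence in (3) proves the lower bound. Goodness follows from exponential tightness.

*Convexity.* Use tiles of two different laws in the two halves of $V_n$. This bounds $I(\frac12\nu_Q+\frac12\nu_{Q'})$ by the average of the right sides of (9). Lower semicontinuity then gives convexity.

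*The torus.* Define $I^{\rm per}$ by (3) with $P_n^{\rm per}$. For any $(p_k)$ satisfying Assumption 1, the preceding steps give exponential tightness on the torus, the upper bound with $I^{\rm per}$, and the lower bound with $I$. It remains to show that $I\le I^{\rm per}$ for power laws.

Take $Q_n$ with $\bar Q_n\to\mu$ and entropy $O(|V_n|)$. By averaging, we may assume that $Q_n$ is invariant under shifts of the torus. Regard its graph as a graph in the box, which does not change the limit of $\bar Q_n$. A proportion at most $d|k|/n$ of the connections with displacement $k$ wrap around, and these acquire a length between $n$ and $2n$. Comparing the two product laws,
$$\frac{\mathcal R(Q_n\|P_n)-\mathcal R(Q_n\|P_n^{\rm per})}{|V_n|}\le C\sum_{|k|>n}p_k+C\sum_{0<|k|\le n}\frac{|k|}n\log\Big(\frac{3n}{|k|}\Big)\bar Q_n(J^{0,k}=1).$$
The coefficients in the last sum are bounded, and tend to zero for fixed $k$. By (8), the right side tends to zero. ∎

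Call $i\in V_L$ *exposed* if it has an input at distance at least $r_i=L+1-|i|$. Every site with an input outside $V_L$ is exposed. If $\mathcal N_0$ is finite and $w\ge0$ is integrable and jointly stationary with $J$, dominated convergence gives
$$\mathbb E\sum_{i\in V_L\text{ exposed}}w_i=o(|V_L|).\tag{10}$$

**Proof of Theorem 2.** Let $\bar Q_n\to\mu$ and $\mathcal R(Q_n\|P_n)/|V_n|\to a<\infty$ along a subsequence. Apply the chain rule, and then (F1) conditionally on $J$. Under $Q_n$ we obtain $W^j=\beta^j+\int u^j$ and
$$\mathcal R(Q_n^J\|P_n^J)+\tfrac12\sum_{j\in V_n}\mathbb E|u^j|_2^2\le\mathcal R(Q_n\|P_n),\tag{11}$$
where the superscript denotes the law of the graph. Along a further subsequence, the two terms on the left, divided by $|V_n|$, converge to $a_1$ and $a_2$.

Fix $r$. The translates of $V_r$ inside $V_n$ split into $|V_r|$ families of disjoint cubes. The average of the laws of the connections in these translates converges to the corresponding marginal of $\mu$. By (F3), convexity and lower semicontinuity, $\mathcal R_r(\mu)\le|V_r|a_1$. So $h(\mu)\le a_1$.

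Extend $(X,J,\beta,\int u)$ periodically and shift it uniformly. The resulting laws are tight by (11). Consider a limit point. The last component is still of the form $\int u$, with $\frac12\mathbb E|u^0|_2^2\le a_2$. Equation (2) passes to the limit by continuity and (8). For any finite set of sites and large $n$, the increments of $\beta$ after time $t$ are Brownian and independent of the past of all coordinates. This also passes to the limit. We have obtained a controlled network, so $\mathcal A(\mu)\le a_1+a_2\le a$.

Thus $\mathcal A\le I$. The same proof gives $\mathcal A\le I^{\rm per}$, which proves part 4.

Now suppose $\mathbb E^\mu|\mathcal N_0|^2<\infty$, and take a controlled network with law $\mu$ and finite energy. Let $Q_L$ be the law of its paths and connections inside $V_L$, so that $\bar Q_L\to\mu$. These paths solve the box equations with controls $u^i+c^i$, where $c^i$ is the drift from inputs outside $V_L$. We have $|c^i|_2\le C|\mathcal N_i|$, and $c^i=0$ unless $i$ is exposed. By (6), applied conditionally on the graph, and (10),
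$$\mathcal R(Q_L\|P_L)\le|V_L|\big(h(\mu)+\tfrac12\mathbb E|u^0|_2^2+o(1)\big).$$
This proves part 1.

The laws $\nu_Q$ have connections of bounded length, so part 2 follows from part 1, (9) and the lower semicontinuity of $I$. For part 3, note that $\sum_{j\in\mathcal N_0}|j|^d\ge c|\mathcal N_0|^2$. By (7), $h(\mu)<\infty$ then implies $\mathbb E^\mu|\mathcal N_0|^2<\infty$. ∎

**Proof of Corollary 5.** The good rate function $I$ has a zero, and hence so does $\mathcal A$. Suppose $\mathcal A(\mu)=0$, and define $W$ from $(X,J)$ by (2). Then $J$ has the Bernoulli law. Since the controls can have arbitrarily small energy, the $W^j$ are independent Brownian motions, independent of $J$.

Couple two such solutions conditionally independently given $(J,W)$. Put $\delta^j_t=\|X^j-X'^j\|_t\wedge1$ and $\delta_t=\mathbb E\delta_t^0$. The noise cancels, and
$$\delta^0_t\le C\int_0^t\Big(\delta^0_s+\sum_{j\in\mathcal N_0}(\delta^0_s+\delta^j_s)\Big)ds.$$
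By (1) and the exponential moments of $\deg_0$,
$$\delta_t\le C\int_0^t\mathbb E[(1+\deg_0)\delta^0_s]\,ds\le C\int_0^t\delta_s\log(e/\delta_s)\,ds.$$
Osgood's lemma gives $\delta\equiv0$. The exponential estimate follows from exponential tightness and the upper bounds, because $I$ and $I^{\rm per}$ are lower semicontinuous and positive away from $\mu_*$. ∎

## 5 Proof of Theorem 3

By Theorem 2, it suffices to show that $I\le\mathcal A$. Since $I$ is convex and good, Varadhan's lemma and convex duality [7, Theorem 4.5.10] give
$$I(\mu)=\sup_f\{\mu(f)-\mathfrak p(f)\},\qquad\mathfrak p(f)=\lim_n|V_n|^{-1}\log\mathbb E^{P_n}e^{|V_n|\hat\mu^n(f)},$$
where $f$ ranges over test functions. Fix $f$, depending only on $(X^j,J^{j,k})_{j,k\in V_\rho}$. Fix also a controlled network with law $\mu$, finite $h(\mu)$ and finite energy. We must prove that
$$\mathfrak p(f)\ge\mu(f)-h(\mu)-\tfrac12\mathbb E|u^0|_2^2.\tag{12}$$

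We first record that
$$\mathbb E\sum_{j\in\mathcal N_0}\log(2+|j|)<\infty,\qquad\mathbb E\big[\deg_0\log(2+\deg_0+\|X^0\|_*)\big]<\infty.\tag{13}$$
The first bound follows from (4) and (7). By stationarity, it also holds for the sites that have $0$ as an input. Any $D$ distinct sites satisfy $\sum\log(2+|j|)\ge cD\log(1+D)$, so $\mathbb E[\deg_0\log(1+\deg_0)]<\infty$. The second bound then follows from $\|X^0\|_*\le C(1+\deg_0+\|W^0\|_*)^C$, from $\mathbb E\|W^0\|_*<\infty$, and from $a\log(1+b)\le a\log(1+a)+b$.

Given $K$, call $i$ a *hub* if $\deg_i>K$. List the inputs of a hub by decreasing distance from it, breaking ties lexicographically. Its *bundles* are the initial segments of lengths $1,2,4,\dots$, together with the whole list if it is nonempty. Sites that are not hubs have no bundles. A maximum over no bundles is zero.

We need three lemmas, which are proved in Section 6.

**Lemma 6.** *For each $\epsilon>0$ there are $K$ and a shift-covariant function $Z=(Z^i)$ of $(X,J)$ with the following properties. Each $Z^i$ is discrete, $H(Z^0)\le\epsilon$, and $Z$ determines the hubs and their inputs. Moreover, let $(X',J')$ be a second copy of the network, drawn conditionally independently given $Z$, and put*
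$$\Delta_i=\max_{N\text{ a bundle of }i}\Big|\sum_{j\in N}\big(\Lambda(X^i,X^j)-\Lambda(X^i,X'^j)\big)\Big|_2.$$
*Then $\mathbb E\Delta_0^2<\infty$.*

The trivial bound $\Delta_0\le C\deg_0$ would not suffice, since $\deg_0$ need not be square-integrable.

**Lemma 7.** *For this $Z$ and every $L$, we have $\mathbb E\,\mathcal R_L(\mathrm{Law}(J\mid Z))\le|V_L|(h(\mu)+\epsilon)$. There are also processes $\alpha^j$, progressive for $\mathcal F_t\vee\sigma(Z)$, such that $\frac12\mathbb E|\alpha^j|_2^2\le\epsilon$ and the $\beta^j-\int\alpha^j$ are independent Brownian motions in this filtration.*

A *list of sources* $\mathbf y$ is a finite list of pairs $(i_a,y_a)\in V_L\times\mathcal T$. Write $|\mathbf y|$ for its length. Let $P_L^{\mathbf y}$ be the law of the box model with the extra drift $\sum_{a:i_a=i}\Lambda_t(X^i,y_a)$ at each site $i$. Put
$$\Phi=\sum_{j\in V_{L-2\rho}}f\circ S^j,\qquad\Xi(\mathbf y)=\mathbb E^{P_L^{\mathbf y}}e^\Phi.$$

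**Lemma 8.** *As $L\to\infty$, uniformly in $\mathbf y$,*
$$\log\Xi(\mathbf y)\le|V_L|\big(\mathfrak p(f)+o(1)\big)+C\sum_a\log\big(L(1+\|y_a\|_*)\big).$$

**Proof of Theorem 3.** For each exposed hub $i\in V_L$, let $N_i$ be the smallest bundle containing all its inputs at distance at least $r_i$. Put $N_i=\emptyset$ at the other sites. Let $\mathbf y$ be the random list of pairs $(i,X'^j)$ with $j\in N_i$.

The bundle $N_i$ has at most twice as many elements as it is required to contain. Therefore
$$\frac{\log L}{|V_L|}\,\mathbb E|\mathbf y|\le C\,\mathbb E\sum_{j\in\mathcal N_0}\Big(1\wedge\frac{|j|}L\Big)\log L\longrightarrow0.$$
The convergence is dominated by (13), since each summand is at most $C\log(2+|j|)$.

A hub has the same inputs in both copies. The field $\sum_{j\in\mathcal N'_i}\log(1+\|X'^j\|_*)$ is integrable, by (1) and (13). With (10), we conclude that
$$\mathbb E\sum_a\log\big(L(1+\|y_a\|_*)\big)=o(|V_L|).\tag{14}$$

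Let $\tilde J$ be the graph on $V_L$ in which $i$ has inputs $(\mathcal N_i\cap V_L)\setminus N_i$. Let $Q$ be the conditional law of $((X^i)_{i\in V_L},\tilde J)$ given $(Z,X')$. We estimate its entropy with respect to $P_L^{\mathbf y}$.

Given $Z$, the connections listed in the $N_i$ are deterministic and present. Deleting one inside $V_L$ changes the relative entropy by $\log(p_k/(1-p_k))\le C$. By Lemma 7 and conditional independence, the graph therefore contributes at most $|V_L|(h(\mu)+\epsilon)+C\mathbb E|\mathbf y|$ in expectation.

The processes $\beta^i-\int\alpha^i$ remain independent Brownian motions when $X'$ is added to the filtration at time zero. Relative to them, the paths $X^i$ solve the equations with graph $\tilde J$, sources $\mathbf y$ and controls $u^i+\alpha^i+c^i$, where
$$|c^i|_2\le(\Delta_i+CK)\,\mathbf 1\{i\text{ exposed}\}.$$
The term $CK$ accounts for the outside inputs of sites that are not hubs. By Lemma 6 and (10), $\sum_i\mathbb E|c^i|_2^2=o(|V_L|)$. Applying (6) conditionally on $(Z,X',\tilde J)$ gives
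$$\frac{\mathbb E\,\mathcal R(Q\|P_L^{\mathbf y})}{|V_L|}\le h(\mu)+\epsilon+\tfrac12\Big(\sqrt{\mathbb E|u^0|_2^2}+\sqrt{2\epsilon}\Big)^2+o(1).\tag{15}$$

Replacing $J$ by $\tilde J$ changes $\Phi$ by at most $C|\mathbf y|$, so $\mathbb E\,\mathbb E^Q\Phi=|V_L|(\mu(f)+o(1))$. Finally,
$$\log\Xi(\mathbf y)\ge\mathbb E^Q\Phi-\mathcal R(Q\|P_L^{\mathbf y}).$$
Take expectations and use Lemma 8, (14) and (15). Letting $L\to\infty$ and then $\epsilon\to0$ gives (12). ∎

## 6 Lemmas Auxiliary to the Proof of Theorem 3

**Proof of Lemma 6.** Let $K$ and $M$ be positive integers, and put $D_i=\deg_i\vee K$. In this proof, $C$ does not depend on $K$ or $M$. The symbol $\zeta$ denotes a non-negative stationary field with $\mathbb E\zeta_0^2<\infty$. It may depend on $K$ and $M$, and may change from line to line.

*Step 1: truncating the internal drift.* For $N\subset\mathcal N_i$, put $\Sigma^i_t(N)=\sum_{j\in N}G_t(X^i,X^j)g(X^j_t)$. We claim that
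$$dX^i=(b^i+v^i)\,dt+d\beta^i,\qquad b^i_t=\mathfrak b^{D_i}(X^i_t)+F(X^i_t)\Sigma^i_t(\mathcal N_i),\tag{16}$$
where $\mathbb E|v^0|_2^2<\infty$, and where $\mathfrak b^D$ is bounded by $CD$ and has Lipschitz constant at most $CD$.

In the Lipschitz case, $\|X^i\|_T\le C_0(D_i+\|W^i\|_T)$. Let $\mathfrak b^D$ be $\mathfrak b$ composed with the projection onto the ball of radius $C_0D$. Then $|v^i-u^i|\le C\|W^i\|_T$, which is square-integrable.

In the case (5), let $\theta=(3D\sup|\Lambda|)^{1/3}$ and define
$$\mathfrak b^D(x)=-\tfrac13\,\mathrm{sgn}(x)(|x|\wedge\theta)^3,\qquad\chi(x)=\tfrac13x^3+\mathfrak b^D(x).$$
Take $D=D_i$. Then $v^i=u^i-\chi(X^i)+\ell^i$, where the affine part $\ell^i$ of (5) satisfies $\int_0^t|\ell^i|^2\le C(1+\int_0^t|X^i|^2)$. The choice of $\theta$ gives $\chi(X^i)b^i\le0$. Also $\chi'(x)\le x^2\le C(\theta^2+|\chi(x)|^{2/3})$.

Apply Itô's formula to the non-negative function $\int_0^x\chi$, up to the exit time $\sigma$ of $X^i$ from a bounded interval. This yields
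$$\mathbb E\int_0^\sigma\chi(X^i)^2\,dt\le\mathbb E\int_0^\sigma\Big(\chi(X^i)(u^i+\ell^i)+\tfrac12|X^i|^2\Big)dt.$$
Young's inequality and monotone convergence give $\mathbb E|\chi(X^i)|_2^2\le C\,\mathbb E(D_i+|u^i|_2^2)<\infty$. Hence $\mathbb E|X^i|_2^2<\infty$ as well, and the claim follows.

*Step 2: the data.* If $i$ is not a hub, $Z^i$ is a blank symbol. At a hub, $Z^i$ records:

- $\deg_i$ and the set $\mathcal N_i-i$;
- the integer parts of the coordinates of $D_iX^i_t$, on the time grid of mesh $T/(MD_i)$;
- for each bundle $N$, the integer parts of the coordinates of $\Sigma^i_t(N^-)$, on the grid of mesh $T/(M|N|)$, where $N^-=\{j\in N:D_j\le|N|\}$.

The bundle sizes sum to at most $3\deg_i$. So, when $0$ is a hub, $Z^0$ has a prefix code of length at most
$$C\sum_{j\in\mathcal N_0}\log(2+|j|)+CM\deg_0\log(2+\deg_0+\|X^0\|_*).$$
This is integrable by (13), and does not depend on $K$. Thus $H(Z^0)\to0$ as $K\to\infty$, for each fixed $M$.

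Take a second copy of the whole controlled network, conditionally independent given $Z$. The pair is stationary, and the two copies have the same $D_j$, hubs and bundles. Define
$$e_i=\varrho(X^i,X'^i),\qquad z_i=|b^i-b'^i|_2,\qquad R_i=\max_N|\Sigma^i(N)-\Sigma'^i(N)|_2.$$
By (16) and Assumption 3,
$$z_i\le CD_i,\qquad z_i+\Delta_i\le C(D_ie_i+R_i)+CK.\tag{17}$$

*Step 3: single sites.* Suppose $dY=q\,dt+d\mathcal M$, and $|Y|\le\eta$ on a grid of mesh $\tau$. Let $\mathcal M^\tau_t$ be the value of $\mathcal M$ at the last grid time not after $t$. Then
$$|Y|_2\le\sqrt T\,\eta+\tau|q|_2+|\mathcal M-\mathcal M^\tau|_2.\tag{18}$$
At a hub, apply this to $Y=X^i-X'^i$, with $\eta=C/D_i$ and $\tau=T/(MD_i)$. Since $D_i$ is $\mathcal F_0$-measurable, $\mathbb E[D_i^2|\beta^i-(\beta^i)^\tau|_2^2]\le C\mathbb ED_i<\infty$, and likewise for the second copy. Therefore
$$D_ie_i\le\frac CMz_i+\zeta_i.\tag{19}$$
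This also holds at the other sites, where $D_ie_i\le K\sqrt T$.

*Step 4: bundles.* For a non-negative field $w$, define
$$(\mathcal Lw)_i=\max_{N\text{ a bundle of }i}\ \sum_{j\in N}\frac{w_j}{|N|\vee D_j}.$$
The operator $\mathcal L$ is monotone and sublinear, and $\mathcal LD\le D$. Since $|N|\vee D_j\ge\sqrt{|N|D_j}$, Cauchy–Schwarz gives $(\mathcal Lw)_i^2\le\sum_{j\in\mathcal N_i}w_j^2/D_j$. For stationary $w$, (1) then gives
$$\mathbb E(\mathcal Lw)_0^2\le\mathbb Ew_0^2.\tag{20}$$

Fix a bundle $N$ of $i$. Each $j\in N\setminus N^-$ contributes at most $C(e_i+e_j)$ to $|\Sigma^i(N)-\Sigma'^i(N)|_2$, and satisfies $|N|\vee D_j=D_j$. These terms total at most $CD_ie_i+C(\mathcal L(De))_i$.

For $j\in N^-$, Itô's formula shows that $G(X^i,X^j)g(X^j)$ has drift $G\,\nabla g(X^j)(b^j+v^j)+O(1)$. The drifts in the two copies differ, in the norm $|\cdot|_2$, by at most
$$C\big(z_j+D_j(e_i+e_j)+|v^j|_2+|v'^j|_2+1\big).$$
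Apply (18) to $\Sigma^i(N^-)-\Sigma'^i(N^-)$, with $\eta=C$ and $\tau=T/(M|N|)$. As $D_j\le|N|\le D_i$, the drift contributes at most
$$CD_ie_i+C\big(\mathcal L(M^{-1}z+De+\zeta)\big)_i.$$
In each copy the $\beta^j$ are independent, so the martingale part has quadratic variation rate at most $C|N|$. Given that copy's graph, its contribution to (18) has second moment at most $C|N|\tau\le C$. There are at most $2+\log_2D_i$ bundles, so the largest of these contributions is square-integrable.

Combining these bounds with (19) and (20), we obtain
$$D_ie_i+R_i\le\frac CM\big(z_i+(\mathcal Lz)_i\big)+\zeta_i.\tag{21}$$

*Step 5: closing the estimate.* By (17) and (21), we can fix $M$, independently of $K$, so that $z\le\frac12\mathcal Lz+\zeta$. We do not yet know that $z$ is square-integrable, so we iterate pointwise. Using $z\le CD$ and $\mathcal LD\le D$,
$$z\le\sum_{r<R}2^{-r}\mathcal L^r\zeta+2^{-R}CD.$$
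Let $R\to\infty$. By (20), $\mathbb Ez_0^2<\infty$, and then (17), (20) and (21) give $\mathbb E\Delta_0^2<\infty$. Finally, choose $K$ so that $H(Z^0)\le\epsilon$. ∎

**Proof of Lemma 7.** For a finite set $V$, write $Z_V=(Z^i)_{i\in V}$, so that $H(Z_V)\le\epsilon|V|$.

Conditioning on $Z_{V_n}$ increases $\mathcal R_n$, in expectation, by a mutual information that is at most $\epsilon|V_n|$. Fix $r\ge L$ and pack $V_{n-r}$ with disjoint translates of $V_L$. By (F3), convexity and stationarity, letting $n\to\infty$ gives
$$\mathbb E\,\mathcal R_L(\mathrm{Law}(J\mid Z_{V_r}))\le|V_L|(h(\mu)+\epsilon).$$
The first claim follows by martingale convergence as $r\to\infty$.

Next, apply (F1) to each conditional law $\mathbb P(\cdot\mid Z_V=z)$, whose entropy is $-\log\mathbb P(Z_V=z)$. In the filtration $\mathcal F_t\vee\sigma(Z_V)$, the $\beta^j$ acquire drifts $\alpha^{j,V}$ with
$$\tfrac12\sum_{j\in V}\mathbb E|\alpha^{j,V}|_2^2\le H(Z_V)\le\epsilon|V|.$$
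If $j\in V\subset V'$, uniqueness of the drift gives $\alpha_t^{j,V}=\mathbb E[\alpha_t^{j,V'}\mid\mathcal F_t\vee\sigma(Z_V)]$ for almost every $t$. Take $V=j+V_r$ and $V'=V_n$. By Jensen's inequality and stationarity,
$$|V_{n-r}|\cdot\tfrac12\mathbb E|\alpha^{0,V_r}|_2^2\le\epsilon|V_n|.$$
So $(\alpha^{0,V_r})_r$ is a martingale with $\frac12\mathbb E|\alpha^{0,V_r}|_2^2\le\epsilon$. Let $\alpha^0$ be its limit in $L^2(dt\otimes\mathbb P)$, and define $\alpha^j$ by shifting. By a monotone class argument, $\beta^j-\int\alpha^j$ is a martingale for $\mathcal F_t\vee\sigma(Z)$. Lévy's characterization completes the proof. ∎

**Proof of Lemma 8.** We may assume that every $\|y_a\|_*$ is finite. Put $L'=L+\lceil L/\sqrt{\log L}\rceil$. If $|\mathbf y|>|V_{L'}\setminus V_L|$, then $|\mathbf y|\log L\ge c|V_L|\sqrt{\log L}$, and the claim holds because $f$ is bounded. So assume that $|\mathbf y|\le|V_{L'}\setminus V_L|\le|V_L|$. Put $r=|V_L|$ and $\eta=r^{-2}$.

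*Perturbing the sources.* Let $\mathbf x=(i_a,x_a)$ satisfy $\|x_a-y_a\|_T\le\eta$. The drift vectors under $P_L^{\mathbf x}$ and $P_L^{\mathbf y}$ differ by at most $C/r$. By Girsanov's theorem, $dP_L^{\mathbf y}/dP_L^{\mathbf x}$ has norm at most $C$ in $L^r(P_L^{\mathbf x})$. Since $|\Phi|\le Cr$, Hölder's inequality gives
$$\Xi(\mathbf y)\le C\,\Xi(\mathbf x).\tag{22}$$

*Producing one source.* For a suitable $C$, the integer $\kappa_a=\lceil(L(1+\|y_a\|_*))^C\rceil$ satisfies
$$P_\circ(\|x-y_a\|_T\le\eta)\ge e^{-\kappa_a}.\tag{23}$$
Indeed, $y_a$ lies within $\eta/2$ of a piecewise linear path whose slope is polynomial in $(1+\|y_a\|_*)/\eta$. The Cameron–Martin formula and the small ball bound $e^{-C/\eta^2}$ give (23) for Wiener measure. On this ball $\mathfrak b$ is polynomially bounded, so Girsanov's theorem and Cauchy–Schwarz give it for $P_\circ$.

*Sharing the sources.* Tile $\mathbb Z^d$ by translates of $V_{L'}$. Each tile consists of a *core*, which is a translate of $V_L$, and a margin. For each $a$, group the tiles into cubes of $\kappa_a^d$ tiles. In each such cube, call the $a$-th margin site of the first tile an *$a$-generator*. All generators are distinct. Call a tile *good* if it, and its cube for every $a$, lie in $V_n$. The proportion of good tiles tends to one as $n\to\infty$.

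Let $\mathcal E$ be the event that:

- in each good core, and for each $a$, the copy of $i_a$ has the $a$-generator of its cube as an input;
- there are no other connections, except within individual good cores;
- each $a$-generator in $V_n$ stays within $\eta$ of $y_a$.

Under the first two conditions the generators have no inputs, so they are independent with law $P_\circ$. This is where directedness is essential. As $n\to\infty$, the cost $-\log P_n(\mathcal E)$ per tile is at most
$$C\sum_a\log(L\kappa_a)+o(|V_L|)+\sum_a\kappa_a^{1-d}.$$
The first term comes from (4), since the required connections have length at most $CL\kappa_a$. The second is the cost of the absent connections, as in (9). The third comes from (23).

Given $\mathcal E$ and the paths of the generators, the good cores are independent. Each has a law $P_L^{\mathbf x}$ to which (22) applies. Also $|V_n|\hat\mu^n(f)$ differs from the sum of $\Phi$ over the good cores by $o(|V_L|)$ per tile. Hence
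$$|V_{L'}|\,\mathfrak p(f)\ge\log\Xi(\mathbf y)-C\sum_a\log\big(L(1+\|y_a\|_*)\big)-o(|V_L|).$$
The lemma follows, because $|V_{L'}|/|V_L|\to1$. ∎

## 7 Proof of Theorem 4

Let $q=2^d$ and write points of $\mathbb R^2$ as $x=(\theta,\tau)$. Define the symmetric potential
$$\Theta(x,x')=-\frac{1+\sin(\tau'-\tau)}2\cos(\theta'-q\theta)-\frac{1+\sin(\tau-\tau')}2\cos(\theta-q\theta'),$$
and let $\Lambda=-\nabla_x\Theta$.

**Proof of part 1.** Let $\mathcal R(Q\|P_n)<\infty$, with controls as in (11). Let $\mathcal U$ be the sum of $\Theta(X^i,X^j)$ over unordered connected pairs. The connections are symmetric, so the drift in (2) at $i$ is $b^i=-\nabla_i\mathcal U$. By Itô's formula,
$$\mathbb E^Q[\mathcal U_T-\mathcal U_0]=\mathbb E^Q\int_0^T\sum_i\Big(-b^i\cdot(b^i+u^i)+\tfrac12\nabla_i\cdot\nabla_i\,\mathcal U\Big)dt.$$
Both $\mathcal U$ and its Laplacian are bounded by $C\sum_i|\mathcal N_i|$. With (7) and (11), this gives
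$$\sum_i\mathbb E^Q|b^i|_2^2\le C\sum_i\mathbb E^Q\big(|u^i|_2^2+|\mathcal N_i|\big)\le C\big(|V_n|+\mathcal R(Q\|P_n)\big).$$
Thus $\mathbb E^{\bar Q}|X_T^0|^2\le C(1+\mathcal R(Q\|P_n)/|V_n|)$. Part 1 follows from (3) and Fatou's lemma. ∎

**Proof of part 2.** *The graph.* Take nested partitions of $\mathbb Z^d$ into cubes of side $8^\ell$, $\ell\ge1$, with uniformly random compatible offsets. Proceeding by increasing $\ell$, select the lexicographically first $n_\ell=\ell q^\ell$ unused sites of each cube of side $8^\ell$. These sites have *level* $\ell$. Their density is $\ell q^{-2\ell}$, and there is room for them because $\sum_\ell\ell q^{-2\ell}\le4/9$.

Join each site of level $\ell$ to all sites of level $\ell+1$ in its cube of side $8^{\ell+1}$. The resulting graph is stationary. A site of level $\ell$ has $(\ell+1)q^{\ell+1}$ neighbours above it and $(\ell-1)q^{\ell+2}$ below it. So, for $0<r<2$,
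$$\mathbb E|\mathcal N_0|^r\le C\sum_\ell\ell^{1+r}q^{(r-2)\ell}<\infty.$$

There are at most $C\ell^2q^{-\ell}$ connections per site between levels $\ell$ and $\ell+1$, each of length at most $8^{\ell+1}$. The relative entropy of a finite random graph is at most the expectation of minus the logarithm of its reference probability. Since $3\gamma<d$, the specific entropy of our graph is at most
$$C\sum_kp_k+C\sum_\ell\ell^2\,2^{(3\gamma-d)\ell}<\infty.$$

*A rotating solution.* If $\tau'-\tau\equiv\theta'-q\theta\equiv\pi/2$ modulo $2\pi$, then
$$\Lambda(x,x')=(q,0),\qquad\Lambda(x',x)=(-1,0).$$
Give each site $j$ of level $\ell$ the path
$$\bar x^j_t=\Big(2q^{\ell+2}t-\frac\pi{2(q-1)},\ \frac\pi2(\ell\bmod4)\Big).$$
Both phase relations hold between consecutive levels at all times. The first coordinate of the total force at level $\ell$ is
$$q(\ell+1)q^{\ell+1}-(\ell-1)q^{\ell+2}=2q^{\ell+2},$$
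and the second is zero. So $\bar x$ solves the noiseless differential equations, with bounded initial values. Each level is turned by the one above it, which rotates $q$ times as fast.

*Adding the noise.* Take independent Brownian motions $\beta^j$, independent of the partitions. At unused sites put $X^j=\beta^j$ and $u^j=0$. At level $\ell$ put $X^j=\bar x^j+\xi^j$, where
$$d\xi^j=-n_\ell\xi^j\,dt+d\beta^j,\qquad\xi^j_0=-\bar x^j_0.$$
This is a controlled network, with
$$u^j=-n_\ell\xi^j+\sum_{l\in\mathcal N_j}\big(\Lambda(\bar x^j,\bar x^l)-\Lambda(X^j,X^l)\big).$$
Given the partitions, the mean of $|\xi^j|_2^2$ is at most $C/n_\ell$. The site $j$ has at most $Cn_\ell$ neighbours, all of level $\ell\pm1$, and $\Lambda$ is Lipschitz. So the conditional mean of $|u^j|_2^2$ is at most $Cn_\ell$, and
$$\mathbb E|u^0|_2^2\le C\sum_\ell\ell^2q^{-\ell}<\infty.$$

The law $\mu_1$ of $(X,J)$ therefore has finite action. On the other hand, each sufficiently high level contributes at least $c\,\ell q^{-2\ell}q^{2\ell}$ to $\mathbb E|X^0_T|^2$, so this expectation is infinite.

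Finally, let $\mu_0$ be a zero of $I$. It has zero action, so its graph is Bernoulli and its degree has all moments. The action is convex, because $h$ is convex and controlled networks can be mixed. For small $t>0$, the law $(1-t)\mu_0+t\mu_1$ has all the required properties. ∎
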